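# A Reduction of Global Structured Prediction to Local No-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured prediction is often treated as imitation learning: a local classifier is trained, for instance with DAgger, on the inputs produced by its own earlier predictions. The usual guarantee compares this classifier only with other classifiers on those same inputs, and it can hold while the decoder is barely better than chance. We show that if the classifier revises probabilities over several passes, the same training competes with global models. On every distribution, its error is at most the (relaxed) hinge loss of any max-margin Markov network, plus a term that depends on the local regret and the number of passes but not on the size of the output. With logistic regression as the local learner, $K$ passes and $N$ examples, the excess over models of norm $R$ is $O(R/K+R/\sqrt N)$. On trees, the same bound holds against conditional random fields in log loss, up to a logarithm. We prove that the rate against max-margin networks is optimal, and that in the worst case no message passing decoder, however trained, improves on the benchmark that DAgger attains.

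## 1 INTRODUCTION

Many prediction tasks ask for a large number of dependent labels at once, such as the letters of a word or the pixels of an image. There are two established ways to learn them. The global approach fits a score for entire labelings and runs an inference algorithm on it, as in conditional random fields (CRFs; Lafferty et al., 2001) and max-margin Markov networks (Taskar et al., 2003). The imitation approach trains an ordinary classifier to predict one label from nearby inputs and earlier predictions (Daumé et al., 2009). DAgger (Ross et al., 2011a) does this by running the current classifier, labeling the visited states with the truth, and handing them to a no-regret learner.

The second approach is simpler, but its guarantee is of a weaker kind. It says that no other classifier does better *on the states the learner produced*. If the learner's predictions are uninformative, every classifier may do badly on those states. Ross et al. (2011a) suggested that decoding in several passes would make the method competitive with global models, and such decoders have worked well in practice (Tu and Bai, 2010; Ross et al., 2011b). To our knowledge, no bound has related their error to that of the best global model.

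We prove such a bound, with no assumption on the data distribution, and show that it is tight.

- **A reduction.** One stationary local policy is applied for $K$ passes and trained only to predict each position's own label. Its cost exceeds the surrogate loss of any graphical model by $O(\sqrt{\gamma+1/K})$, where $\gamma$ is the average regret against one explicit local policy. With linearized regret, which gradient descent controls, the excess is $O(\gamma+1/K)$ (Theorem 3.1).
- **An unconditional guarantee.** Logistic regression on the global model's features and two extra scalars has excess $O(R/K+R/\sqrt N)$ against all models of norm $R\ge1$. The bound survives adding any bounded learned features (Theorem 3.2). On trees the decoder also matches the log loss of the best CRF (Corollary 3.1).
- **Optimality.** Neither term of this rate can be improved by any decoder with $K$ parallel passes (Section 5.1). On graphs with cycles our benchmark uses a linear programming relaxation. Its value is also a lower bound for all message passing decoders, on a distribution with the same local statistics (Theorem 5.2).

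The idea is as follows. With $q$ labels, the log loss at a position starts at $\log q$ and cannot fall below zero. So if the learner has no regret, no local correction can stay useful over many passes. The dual variables of a global model form one such correction. When it is not useful, duality shows that the decoder is already as good as that model.

Section 2 fixes notation and reviews earlier approaches. Section 3 gives the algorithm and its guarantees, Section 4 proves them, and Section 5 proves the lower bounds.

## 2 PRELIMINARIES

Examples $(x,y)$ are drawn from an arbitrary distribution $\mathcal D$. An input $x$ specifies positions $t=1,\dots,T$, where $T$ may depend on $x$. Position $t$ has a label $y_t$ in a set $Y_t$ of size at most $q$, with $q\ge2$. The input also specifies a list of *factors*. A factor $\alpha$ is a nonempty tuple of distinct positions and carries a local input $x_\alpha$. Positions are neighbors if they share a factor. We write $e_z$ for the point mass at $z$, $I$ for an indicator, and $\|\cdot\|$ for the Euclidean norm.

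A decoder makes one decision per position. We identify a decision with its vector of costs, so $x$ specifies a nonempty compact set $C_t\subseteq[0,1]^{Y_t}$, and choosing $c_t\in C_t$ costs $c_t(y_t)$. Points of $\operatorname{conv}C_t$ are randomized decisions. For Hamming loss, $C_t=\{\mathbf 1-e_z:z\in Y_t\}$. The cost of a decoder is
$$J=\mathbb E\Big[\frac1T\sum_t c_t(y_t)\Big].$$
For a distribution $\mu$ on $Y_t$, let $H_t(\mu)=\min_{c\in C_t}\langle c,\mu\rangle$. This function is concave.

### 2.1 Global Approach to Structured Prediction

A *model* $\theta$ gives each factor a potential $\theta_\alpha(\cdot)$, determined by $x_\alpha$, and scores a labeling by $\theta(y)=\sum_\alpha\theta_\alpha(y_\alpha)$. Let $b_\alpha=\max\theta_\alpha-\min\theta_\alpha$. The model has *strength* at most $B$ if $\sum_{\alpha\ni t}b_\alpha\le B$ for all $x$ and $t$.

The local polytope $L(x)$ consists of the families of distributions $\nu=(\nu_t,\nu_\alpha)$ in which $\nu_\alpha$ has marginal $\nu_t$ for each $t\in\alpha$. Put $\theta(\nu)=\sum_\alpha\langle\theta_\alpha,\nu_\alpha\rangle$ and $H(\nu)=\sum_tH_t(\nu_t)$. Our benchmark is
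$$S(\theta)=\mathbb E\Big[\frac{\Phi_\theta(x)-\theta(y)}{T}\Big],\qquad \Phi_\theta(x)=\max_{\nu\in L(x)}\{H(\nu)+\theta(\nu)\}.\tag{1}$$
It is nonnegative, and adding a constant to a potential does not change it. It is the max-min surrogate of Fathony et al. (2018) and Nowak-Vila et al. (2020), taken over the local polytope.

For Hamming loss, $H_t(\nu_t)\le1-\nu_t(y_t)$. Hence **$S(\theta)$ is at most the per-position hinge loss of the max-margin Markov network $\theta$**. This hinge loss is exact on acyclic factor graphs, and is relaxed as in Taskar et al. (2003) otherwise.

Relaxed objectives of this kind can be minimized directly, by alternating local training steps with updates of the fitted model's dual variables (Meshi et al., 2010; Domke, 2013). We ask whether they are matched by a learner that only imitates labels.

### 2.2 Greedy Decoding with DAgger

Let $\ell_i(\pi)$ be the loss of a policy $\pi$ on the states visited by the learner's $i$-th policy $\pi_i$. If the expert never takes control and the learner has average regret $\gamma_N$, Ross et al. (2011a) show that
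$$\min_{i\le N}\ell_i(\pi_i)\le\epsilon_N+\gamma_N,\qquad \epsilon_N=\min_\pi\frac1N\sum_{i=1}^N\ell_i(\pi).$$
Chang et al. (2015) also compete with one-step deviations from the learned policy. These comparisons depend on what the learner did, and $\epsilon_N$ can be large on an easy problem. The following example is in the spirit of Geanakoplos and Polemarchakis (1982).

Two positions share one binary label, and position $t$ observes a number $x_t$. The pairs $(x_1,x_2)=(j,j)$, for $0\le j\le n$, have label 0 and weight $1+1/n$. The pairs $(j,j-1)$, for $1\le j\le n$, have label 1 and weight 1. Given $x_t$ alone, label 0 is always more likely.

The policy that always predicts 0 passes on no information. It is therefore the best of all classifiers on its own states, for any number of passes. A learner that repeats it has zero regret, while its error tends to $1/2$ as $n$ grows. Yet the label is $x_1-x_2$, and the model $(4x_1-2)z_1-4x_2z_2-(4n+3)I(z_1\ne z_2)$ has zero hinge loss. We will avoid this failure by passing probabilities instead of labels.

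### 2.3 Inference Machines and Information Aggregation

Stacking (Cohen and Carvalho, 2005), auto-context (Tu and Bai, 2010) and inference machines (Ross et al., 2011b) feed predictions back over several passes. Their analyses give at most that the training loss does not increase, or a bound in terms of $\epsilon_N$.

The closest guarantees come from information aggregation. There, agents with different features exchange predictions and compete with a predictor that sees all the features (Collina et al., 2025; Kearns et al., 2025; Bateni et al., 2026). All of these agents predict one common label. In our setting each position has its own label, and the benchmark couples the labels through an arbitrary graph.

## 3 MULTI-PASS DATASET AGGREGATION

Each position keeps a *belief* $\mu_t^k$, a distribution on $Y_t$, with $\mu_t^0$ uniform. It also keeps the *tally*
$$\tau_t^k=\mu_t^{k-1}+\sum_{l=1}^{k-1}\mu_t^l .$$
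In pass $k=1,\dots,K$, the state $s_t^k$ contains $C_t$, $\mu_t^{k-1}$ and $\tau_t^k$. For each $\alpha\ni t$ it also contains $x_\alpha$, the place of $t$ in $\alpha$, and $(\mu_{t'}^{k-1},\tau_{t'}^k)_{t'\in\alpha}$.

A *policy* is a bounded function $f$ from states to scores in $\mathbb R^{Y_t}$. It updates the belief by
$$\mu_t^k(z)\propto\mu_t^{k-1}(z)\,e^{f(s_t^k)(z)}.$$
The surrogate loss $\ell(s,y_t,f)$ is minus the logarithm of the probability that this update gives to $y_t$. The same policy is used at all positions and in all passes.

We consider two rules for turning beliefs into a decision $p_t^k$:
$$\text{greedy: }\ p_t^k\in\arg\min_{c\in C_t}\langle c,\mu_t^{k-1}\rangle,\qquad\text{smoothed: }\ p_t^k=\operatorname{Proj}_{\operatorname{conv}C_t}(-\sqrt q\,\tau_t^k).$$
Here $\operatorname{Proj}$ is Euclidean projection, and ties are broken by a fixed rule.

> **Algorithm 3.1: DAgger with multi-pass decoding.**
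>
> Set $f_1=0$. For $i=1,\dots,N$:
> 1. Draw $(x,y)\sim\mathcal D$ and run $K$ passes on $x$ with $f_i$.
> 2. Record $D_i=\{(s_t^k,y_t):k\le K,\ t\le T\}$.
> 3. Give $D_i$ to the online learner and receive $f_{i+1}$.
>
> Choose $i\le N$ and $k\le K$ uniformly. Return the decoder that runs $f_i$ and outputs the decisions $p^k$.

Recorded states are treated as fixed data, so nothing is differentiated through the passes. Let $\bar J$ be the expected cost of the returned decoder. The best pair $(i,k)$ does at least as well as a random one. With the greedy rule it gives a stationary deterministic decoder.

Let $\mathbf E$ denote expectation over the training run, a uniform iteration $i$, and a uniform pair $(s_t^k,y_t)\in D_i$. The average regret and the average *linearized* regret against a policy $u$ are
$$\gamma_N(u)=\mathbf E\big[\ell(s_t^k,y_t,f_i)-\ell(s_t^k,y_t,u)\big],\qquad\bar\gamma_N(u)=\mathbf E\big\langle\mu_t^k-e_{y_t},\,f_i(s_t^k)-u(s_t^k)\big\rangle .$$
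The vector $\mu_t^k-e_{y_t}$ is the gradient of the loss in the scores, so $\bar\gamma_N$ is what the usual analysis of online gradient descent bounds. Adding the same constant to all scores of $u$ in a state changes neither quantity.

We next associate a local policy with each model $\theta$. Shift each potential so that $\min\theta_\alpha=0$, and let
$$W_\alpha=\Big\{(\lambda_t)_{t\in\alpha}:\ \lambda_t\in[0,b_\alpha]^{Y_t},\ \ \sum_{t\in\alpha}\lambda_t(z_t)\ge\theta_\alpha(z)\text{ for all }z\Big\}.$$
The *prices* $\lambda_\alpha^k\in W_\alpha$ depend on the decision rule:

- With the greedy rule, $\lambda_\alpha^k$ is the least-norm minimizer of $\sum_{t\in\alpha}\langle\lambda_t,\mu_t^{k-1}\rangle$ over $W_\alpha$.
- With the smoothed rule, $\lambda_\alpha^k=\operatorname{Proj}_{W_\alpha}\big(-b_\alpha\sqrt q\,(\tau_t^k)_{t\in\alpha}\big)$.

In both cases define
$$v_\theta(s_t^k)=p_t^k+\sum_{\alpha\ni t}\lambda_{\alpha,t}^k .\tag{2}$$
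This is a function of the state. If $\theta$ has strength at most $B$, its entries lie in $[0,B+1]$.

**Theorem 3.1.** *For every distribution, every online learner, and every model $\theta$ of strength at most $B$, the following hold.*

*(a) With the greedy rule, for every $\eta>0$,*
$$\bar J\le S(\theta)+\frac1\eta\Big(\gamma_N(\eta v_\theta)+\frac{\log q}K\Big)+\frac{\eta(B+1)^2}8 .$$

*(b) With the smoothed rule and $\kappa=(B+1)\sqrt q$,*
$$\bar J\le S(\theta)+\kappa\Big(\bar\gamma_N(v_\theta/\kappa)+\frac{1+\log q}K\Big).$$

If the regret against all multiples of $v_\theta$ is at most $\gamma\ge0$, the best $\eta$ in (a) gives an excess of $(B+1)\sqrt{(\gamma+(\log q)/K)/2}$. Part (a) does not use the tallies.

The algorithm is never told $\theta$. One run competes with every model against whose policy (2) the learner has small regret. The proof also allows the learner's own policies to read more of $x$ and of the earlier beliefs than the state described above.

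**Finite Sample Results.** We now give learners for which the regret terms are provably small. Consider linear models $\theta^w_\alpha(z)=\langle w,\phi(x_\alpha,z)\rangle$ with $\|\phi\|\le1$. Suppose each factor has at most $r$ positions and each position is in at most $\Delta$ factors.

We run Algorithm 3.1 on an enlarged problem, in which the decoder also predicts the joint label of each factor.

- Each factor $\alpha$ is replaced by a new position with label $y_\alpha$. This position has a unary factor carrying $x_\alpha$, and a pair factor joining it to each $t\in\alpha$.
- We add isolated positions with one label and zero cost until there are exactly $(1+\Delta)T$ positions. The bound $q$ becomes $q^r$.
- Position $\alpha$ has zero cost unless we give it a cost set $C_\alpha$. In that case we add its cost to $J$, still dividing by the original $T$, and add $H_\alpha(\nu_\alpha)=\min_{c\in C_\alpha}\langle c,\nu_\alpha\rangle$ to $H(\nu)$ in (1).

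Let $A$ be the *agreement model*. Its potential $A_{\alpha t}$ on a pair factor is 1 if the two labels agree on $t$ and 0 otherwise, and its unary potentials are zero. Let $\sigma(s)$ be the sum of the prices of $A$ at the position with state $s$, and let $p(s)$ be the decision there. We use the policies $f_\omega(s)(z)=\langle\omega,\psi(s,z)\rangle$ with $\|\omega\|\le1$ and
$$\psi(s,z)=\big(\phi(x_\alpha,z),\ \sigma(s)(z),\ p(s)(z),\ \chi(s,z)\big).$$
The first block is zero except at factor positions. Each price in $\sigma$ solves a linear or quadratic program whose size depends only on $q$ and $r$.

The block $\chi$ is optional. It may be any function of $x$ and the earlier beliefs, such as a layer of a neural network, and it may be retrained between iterations on past examples. We assume only that $\|\psi\|\le F$.

Let $\hat\ell_i(\omega)$ be the average loss of $f_\omega$ on $D_i$, with the features as recorded, and let $\omega_1=0$. The two learners are:

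- *Dataset aggregation:* $\omega_{i+1}$ minimizes $\frac1i\sum_{j\le i}\hat\ell_j(\omega)+\frac12\|\omega\|^2$ over the unit ball.
- *Gradient descent:* $\omega_{i+1}$ is the projection of $\omega_i-\nabla\hat\ell_i(\omega_i)/(2F\sqrt N)$ onto the unit ball.

From here on, $O(\cdot)$ in our upper bounds hides factors that depend only on $q,r,\Delta,F$.

**Theorem 3.2.** *For every distribution and every $w$, dataset aggregation with the greedy rule satisfies*
$$\bar J\le S(\theta^w)+O\Big((1+\|w\|)\sqrt{\tfrac1K+\tfrac{1+\log N}N}\Big),$$
*and gradient descent with the smoothed rule satisfies*
$$\bar J\le S(\theta^w)+O\Big((1+\|w\|)\Big(\tfrac1K+\tfrac1{\sqrt N}\Big)\Big).$$

The bounds do not depend on $T$ or on the dimension of $w$, and neither learner needs to know $\|w\|$. For CRFs we obtain a bound with the same loss on both sides.

**Corollary 3.1.** *Suppose the factor graphs are rooted forests, and let $P_w(y\mid x)\propto e^{\theta^w(y)}$. For a choice of cost sets that does not depend on $w$, the decisions of the gradient descent decoder form a locally normalized distribution $Q(\cdot\mid x)$. For every data distribution and every $w$,*
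$$\mathbb E\Big[\frac{-\log Q(y\mid x)}T\Big]\le\mathbb E\Big[\frac{-\log P_w(y\mid x)}T\Big]+O\Big((1+\|w\|+\log K)\Big(\tfrac1K+\tfrac1{\sqrt N}\Big)\Big).$$

If the labels are in fact drawn from $P_w$, the last term bounds $\mathbb E[\mathrm{KL}(P_w\|Q)/T]$. The decoder then approaches the Bayes-optimal log loss.

## 4 THEORETICAL ANALYSIS

The proof combines three known ideas with linear programming duality. Telescoping a loss along repeated revisions is used in agreement protocols (Aaronson, 2005; Kearns et al., 2025), and a similar argument gives the expected fixed points of Zhang et al. (2024). Bounding a decision's cost by testing prediction residuals is the method of Gopalan et al. (2023). Cancelling the regret of an optimistic player against the movement of its opponent is due to Rakhlin and Sridharan (2013). Here the opponent is a trained decoder whose updates we do not control, and Lemma 4.2 supplies the cancelling term.

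### 4.1 Optimistic Online Learning

The following regret bound is standard. We include its proof.

**Lemma 4.1.** *Let $W$ be compact and convex, let $\eta>0$, and let $g^0,\dots,g^K$ be any vectors. Put $G^k=\sum_{l=1}^kg^l$ and $\lambda^k=\operatorname{Proj}_W(-\eta(G^{k-1}+g^{k-1}))$. Then for all $\lambda\in W$,*
$$\sum_{k=1}^K\langle\lambda^k-\lambda,g^k\rangle\le\frac{\|\lambda\|^2}{2\eta}+\frac\eta2\sum_{k=1}^K\|g^k-g^{k-1}\|^2 .$$

*Proof.* Let $\Psi(G)=\min_{\lambda\in W}\{\langle\lambda,G\rangle+\|\lambda\|^2/(2\eta)\}$. Its gradient is the minimizer $\operatorname{Proj}_W(-\eta G)$, which is $\eta$-Lipschitz in $G$. Hence
$$\begin{aligned}\Psi(G^k)&\ge\Psi(G^{k-1}+g^{k-1})+\langle\lambda^k,g^k-g^{k-1}\rangle-\tfrac\eta2\|g^k-g^{k-1}\|^2\\&\ge\Psi(G^{k-1})+\langle\lambda^k,g^k\rangle-\tfrac\eta2\|g^k-g^{k-1}\|^2 .\end{aligned}$$
The second line holds because $\lambda^k$ attains the minimum at $G^{k-1}+g^{k-1}$ and is feasible at $G^{k-1}$. Sum over $k$, and use $\Psi(0)\ge0$ and $\Psi(G^K)\le\langle\lambda,G^K\rangle+\|\lambda\|^2/(2\eta)$. ∎

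### 4.2 From Local Regret to Global Guarantees

The first step says what small regret implies about the beliefs.

**Lemma 4.2.** *For every policy $u$, writing $u$ for $u(s_t^k)$,*
$$\mathbf E\big[u(y_t)-\log\langle\mu_t^{k-1},e^u\rangle\big]\le\gamma_N(u)+\frac{\log q}K,\tag{3}$$
$$\mathbf E\big[\langle u,e_{y_t}-\mu_t^k\rangle+\mathrm{KL}(\mu_t^k\|\mu_t^{k-1})\big]\le\bar\gamma_N(u)+\frac{\log q}K.\tag{4}$$

*Proof.* Let $\delta_t^k=\log(\mu_t^k(y_t)/\mu_t^{k-1}(y_t))$. On every example, $\sum_k\delta_t^k=\log(\mu_t^K(y_t)/\mu_t^0(y_t))\le\log q$. So $\mathbf E[\delta_t^k]\le(\log q)/K$. By the definition of the loss,
$$\ell(s_t^k,y_t,f_i)-\ell(s_t^k,y_t,u)=u(y_t)-\log\langle\mu_t^{k-1},e^u\rangle-\delta_t^k .$$
Also, $f_i(s_t^k)$ equals $\log(\mu_t^k/\mu_t^{k-1})$ plus a constant vector, and the entries of $\mu_t^k-e_{y_t}$ sum to zero. Therefore
$$\langle\mu_t^k-e_{y_t},f_i(s_t^k)-u\rangle=\langle u,e_{y_t}-\mu_t^k\rangle+\mathrm{KL}(\mu_t^k\|\mu_t^{k-1})-\delta_t^k .$$
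Take expectations of both identities. ∎

Without the regret term, (4) is the basic inequality for entropic mirror ascent with steps $u$. The trained decoder satisfies it on average for every $u$ it competes with, although it need not take any of those steps.

The second step relates prices to the benchmark. Potentials are shifted to have minimum zero throughout this subsection.

**Lemma 4.3.** *For any beliefs $(\mu_t)_{t\le T}$,*
$$\sum_tH_t(\mu_t)+\sum_\alpha\min_{\lambda\in W_\alpha}\sum_{t\in\alpha}\langle\lambda_t,\mu_t\rangle\le\Phi_\theta(x).$$

*Proof.* Let $\nu_\alpha$ maximize $\langle\theta_\alpha,\nu_\alpha\rangle$ among distributions with marginals $(\mu_t)_{t\in\alpha}$. By linear programming duality there are real vectors $\lambda_t$ with $\sum_t\lambda_t(z_t)\ge\theta_\alpha(z)$ for all $z$ and $\sum_t\langle\lambda_t,\mu_t\rangle=\langle\theta_\alpha,\nu_\alpha\rangle$.

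Add constants summing to zero so that all the $\lambda_t$ have the same minimum. The constraint at their minimizers shows that this minimum is nonnegative. Now truncate all entries at $b_\alpha$. This keeps the constraints, since $\theta_\alpha\le b_\alpha$, and does not increase the objective. So the minimum over $W_\alpha$ is at most $\langle\theta_\alpha,\nu_\alpha\rangle$. The claim follows because $(\mu_t,\nu_\alpha)\in L(x)$. ∎

*Proof of Theorem 3.1.* Write $v_t^k=v_\theta(s_t^k)$. Each $f_i$ is chosen before example $i$ is drawn, so $\bar J=\mathbf E[p_t^k(y_t)]$. Since $\lambda_\alpha^k\in W_\alpha$, in every pass
$$\sum_tp_t^k(y_t)\le\sum_tv_t^k(y_t)-\theta(y).\tag{5}$$

(a) Greedy decisions and prices attain the minima in Lemma 4.3 at $\mu^{k-1}$. Thus $\sum_t\langle v_t^k,\mu_t^{k-1}\rangle\le\Phi_\theta(x)$. With (5), this gives
$$\bar J\le S(\theta)+\mathbf E\langle v_t^k,e_{y_t}-\mu_t^{k-1}\rangle .$$
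Hoeffding's lemma gives $\log\langle\mu,e^{\eta v}\rangle\le\eta\langle v,\mu\rangle+\eta^2(B+1)^2/8$ for $v$ with entries in $[0,B+1]$. Apply (3) with $u=\eta v_\theta$ and divide by $\eta$.

(b) Fix an example and a run of the decoder. Put $\Gamma_t=\sum_k\mathrm{KL}(\mu_t^k\|\mu_t^{k-1})$. By Pinsker's inequality, $\frac12\sum_k\|\mu_t^k-\mu_t^{k-1}\|^2\le\Gamma_t$.

Factors with $b_\alpha=0$ have zero prices. For each other factor, apply Lemma 4.1 to $W_\alpha$ with $\eta=b_\alpha\sqrt q$ and $g^k=(\mu_t^k)_{t\in\alpha}$. The iterates of the lemma are exactly the smoothed prices. Since $\|\lambda\|^2\le|\alpha|\,q\,b_\alpha^2$ on $W_\alpha$, their regret is at most
$$b_\alpha\sqrt q\,\sum_{t\in\alpha}\big(\tfrac12+\Gamma_t\big).$$
In the same way, the decisions $p_t^k$ have regret at most $\sqrt q\,(\frac12+\Gamma_t)$ on $\operatorname{conv}C_t$. Add these bounds, and apply Lemma 4.3 to the averaged beliefs $\frac1K\sum_{k=1}^K\mu_t^k$. We obtain
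$$\sum_{k,t}\langle v_t^k,\mu_t^k\rangle\le K\,\Phi_\theta(x)+\kappa\sum_t\big(\tfrac12+\Gamma_t\big).$$
Combining this with (5),
$$\sum_{k,t}p_t^k(y_t)\le K\big(\Phi_\theta(x)-\theta(y)\big)+\frac{\kappa T}2+\kappa\sum_{k,t}\Big[\Big\langle\frac{v_t^k}\kappa,e_{y_t}-\mu_t^k\Big\rangle+\mathrm{KL}(\mu_t^k\|\mu_t^{k-1})\Big].$$
Divide by $KT$, take expectations, and apply (4) with $u=v_\theta/\kappa$. ∎

### 4.3 Finite Sample Case

*Proof of Theorem 3.2.* Fix $w$ and put $b=2\|w\|+1$. On the enlarged problem, let $\theta'$ have unary potential $\theta_\alpha^w$ at position $\alpha$ and potential $bA_{\alpha t}$ on each pair factor. Its strength is at most $B=(\Delta+r+1)b$.

*The benchmark does not increase.* Let $m$ be the number of pair factors. The true labeling has score $\theta^w(y)+bm$ under $\theta'$. We show that $\Phi_{\theta'}\le\Phi_{\theta^w}+bm$.

Take any $\nu'$ in the enlarged local polytope. For each $\alpha$, draw $Z\sim\nu'_\alpha$. Then draw $Z'_t\sim\nu'_{\alpha t}(\cdot\mid Z)$ independently for $t\in\alpha$, and let $\nu_\alpha$ be the law of $Z'$. It has marginals $\nu'_t$, so $(\nu'_t,\nu_\alpha)\in L(x)$. Moreover,
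$$\Pr(Z\ne Z')\le\sum_{t\in\alpha}\big(1-\langle A_{\alpha t},\nu'_{\alpha t}\rangle\big).$$
The function $H_\alpha(\cdot)+\langle\theta^w_\alpha,\cdot\rangle$ is a minimum of linear functions whose coefficients have range at most $b$. It is therefore $b$-Lipschitz in total variation, and
$$H_\alpha(\nu'_\alpha)+\langle\theta^w_\alpha,\nu'_\alpha\rangle+b\sum_{t\in\alpha}\langle A_{\alpha t},\nu'_{\alpha t}\rangle\le H_\alpha(\nu_\alpha)+\langle\theta^w_\alpha,\nu_\alpha\rangle+b|\alpha| .$$
Summing over $\alpha$ proves the claim. Hence $\bar J-S(\theta^w)$ is at most $1+\Delta$ times the excess that Theorem 3.1 bounds for $\theta'$.

*The comparator is linear.* For a unary factor, $W$ is a box whose lowest corner is the shifted potential. Under both rules the price is that corner. Under both rules the prices of $bA$ are $b$ times those of $A$. So, up to an additive constant in each state,
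$$v_{\theta'}(s)(z)=\langle\omega^\circ,\psi(s,z)\rangle,\qquad\omega^\circ=(w,b,1,0),\qquad\|\omega^\circ\|\le2b .$$
This holds at every iteration, whatever $\chi$ is. Each $\hat\ell_i$ is convex and has gradients of norm at most $2F$.

*Gradient descent.* Here $\kappa=(B+1)q^{r/2}\ge2b$, so $\omega^\circ/\kappa$ lies in the unit ball. For every $\omega$ in that ball, online gradient descent with our step size satisfies
$$\frac1N\sum_i\langle\nabla\hat\ell_i(\omega_i),\omega_i-\omega\rangle\le\frac{2F}{\sqrt N}$$
(Zinkevich, 2003). Thus $\bar\gamma_N(v_{\theta'}/\kappa)\le2F/\sqrt N$. Since $\kappa=O(b)$, Theorem 3.1(b) gives the result.

*Dataset aggregation.* This is Follow-The-Leader on the functions $\hat\ell_i+\frac12\|\cdot\|^2$. On the unit ball they are 1-strongly convex and $(2F+1)$-Lipschitz. Its total regret on such functions is at most $2(2F+1)^2(1+\log N)$ (Kakade and Shalev-Shwartz, 2008).

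Put $\epsilon=1/K+(1+\log N)/N\le2$ and $\eta=\sqrt\epsilon/(4b)$. Then $\|\eta\omega^\circ\|^2\le\epsilon/4\le1$, and
$$\gamma_N(\eta v_{\theta'})\le\tfrac12\|\eta\omega^\circ\|^2+2(2F+1)^2\,\frac{1+\log N}N=O(\epsilon).$$
Theorem 3.1(a) now gives an excess of $O(\epsilon/\eta+\eta b^2)=O(b\sqrt\epsilon)$. ∎

*Proof of Corollary 3.1.* Each component is rooted at a position, so each factor has a parent position. A decision at a root is a distribution for its label. A decision at position $\alpha$ is a conditional distribution for $y_\alpha$ given the label of the parent. Other positions have zero cost. The product $Q$ of the decisions is a distribution on labelings.

Put $\rho=1/(2K)$ and $\Lambda=\log(q^r/\rho)$. We allow the decisions of the form $(1-\rho)a+\rho\cdot\text{uniform}$. A decision costs minus the logarithm of the probability it gives to the true label, divided by $\Lambda$. Costs then lie in $[0,1]$, and $\Lambda\bar J=\mathbb E[-\log Q(y\mid x)/T]$.

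On a forest, each $\nu\in L(x)$ gives the marginals of the joint distribution formed by multiplying its root marginals and its conditionals. Let $\operatorname{Ent}(\nu)$ be the entropy of that distribution. Using these marginals and conditionals as the $a$'s, and $-\log(1-\rho)\le2\rho$, we get
$$\Lambda H(\nu)\le\operatorname{Ent}(\nu)+2\rho(1+\Delta)T .$$
By the Gibbs variational inequality, $\operatorname{Ent}(\nu)+\theta^w(\nu)\le\log\sum_ze^{\theta^w(z)}$. Therefore
$$\Lambda S(\theta^{w/\Lambda})\le\mathbb E\Big[\frac{-\log P_w(y\mid x)}T\Big]+\frac{1+\Delta}K .$$
Apply Theorem 3.2 with $w/\Lambda$ and multiply by $\Lambda$. ∎

## 5 LOWER BOUNDS

The *$K$-view* of position $t$ consists of the factors that contain a position within distance $K$ of $t$, together with the positions of those factors. It includes their names, local inputs and cost sets. A possibly randomized decoder is *$K$-local* if its decision at $t$ depends on $x$ only through this view and $T$.

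This class contains every message passing network with $K$ parallel rounds, with arbitrary hidden states and arbitrary training. It contains our decoders when $\chi$ is omitted. In Theorems 5.1 and 5.2 the decoder may even know the distribution.

### 5.1 Number of Passes and Examples

**Theorem 5.1.** *For every $K\ge1$ and $b>0$, there are a distribution on binary chains with Hamming loss and a linear model with $\|w\|\le b+2$ such that every $K$-local decoder has*
$$J\ge S(\theta^w)+\frac1{10}\min\Big\{1,\frac b{4K}\Big\}.$$

*Proof.* Let $T=8K$ and $\xi=\min\{1,b/(4K)\}$. Position $t$ has a unary factor with input $h_t\in[0,2]$. Examples are of two kinds:

- With probability $1/5$, all labels are 0 and all $h_t=1-\xi$.
- With probability $4/5$, all labels are 1. We set $h_t=1-\xi$ on a uniformly random cyclic interval of $4K$ positions, and $h_t=1+\xi$ elsewhere.

A view contains at most $2K+1$ consecutive values of $h$. In an example of the second kind, they all equal $1-\xi$ for at least $2K$ of the $8K$ intervals. So at each position this view occurs with label 0 with probability $1/5$, and with label 1 with probability at least $1/5$. Hence $J\ge1/5$.

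Now take
$$\theta^w(z)=\sum_th_tz_t-b\sum_{t<T}I(z_t\ne z_{t+1}).$$
This is linear with $w=(2,b)$, unary features $(h_tz_t/2,0)$ and pair features $(0,-I(z_t\ne z_{t+1}))$.

Let $\bar h\in[0,1]$ be the mean of the $h_t$, and put $a=(1+\bar h)/2$ and $\lambda_t=\sum_{j\le t}(h_j-\bar h)$. Then $\lambda_T=0$ and $|\lambda_t|\le4K\xi\le b$. For $\nu\in L(x)$ write $m_t=\nu_t(1)$. We have
$$H_t(\nu_t)\le a(1-m_t)+(1-a)m_t=a-\bar hm_t .$$
Under $\nu$, adjacent labels differ with probability at least $|m_t-m_{t+1}|$. Summation by parts gives
$$H(\nu)+\theta^w(\nu)\le Ta+\sum_{t<T}\big[\lambda_t(m_t-m_{t+1})-b|m_t-m_{t+1}|\big]\le Ta .$$
For the first kind of example, $a=1-\xi/2$ and $\theta^w(y)=0$. For the second, $a=1$ and $\theta^w(y)=T$. Thus $S(\theta^w)\le1/5-\xi/10$. ∎

The dependence on $N$ follows from a classical bound. Take $T=1$, binary labels, $x\in\{e_1,\dots,e_d\}$ and $\phi(x,z)=zx$. For $w\in\{-1,1\}^d$, (1) shows that $S(\theta^w)$ is the error of the classifier $I(\langle w,x\rangle>0)$. These classifiers shatter $d$ points and have $\|w\|=\sqrt d$. For $N\ge d$, every learner therefore has expected excess error $\Omega(\sqrt{d/N})$ on some distribution (Devroye et al., 1996, Chapter 14).

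Let $R\ge4$, and take $b=R-2$ and $d=\min\{\lfloor R^2\rfloor,N\}$. For fixed $q,r\ge2$ and $\Delta\ge3$, these two bounds match Theorem 3.2. The minimax excess over $\inf_{\|w\|\le R}S(\theta^w)$, among all learners that return $K$-local decoders, is
$$\Theta\Big(\min\Big\{1,\ \frac RK+\frac R{\sqrt N}\Big\}\Big),$$
and Algorithm 3.1 with gradient descent attains it.

### 5.2 Optimality of the Benchmark

One might hope to replace $S$ by something smaller, for instance by removing the relaxation on graphs with cycles. We show that the value $\inf_wS(\theta^w)$ is forced on all local decoders by some distribution with the same local statistics.

An *$M$-lift* of $x$ has $M$ copies of each position and factor, with the same local inputs and cost sets. For each $t\in\alpha$, the copies of $\alpha$ are joined to the copies of $t$ by a perfect matching. Lifts are a classical obstruction to local computation (Angluin, 1980). Their connection with the local polytope is known (Vontobel, 2013), and Butti and Dalmau (2021) give a related characterization for deciding satisfiability by message passing.

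Write $\phi(y)=\sum_\alpha\phi(x_\alpha,y_\alpha)$, and extend this linearly to $\phi(\nu)$. The *feature mean* of a distribution is $\mathbb E[\phi(y)/T]$.

**Theorem 5.2.** *Let $\mathcal D$ have finite support, with costs only on the original positions, and let $V=\inf_wS(\theta^w)$. For every $K$ and $\delta>0$ there is a finitely supported $\mathcal D'$, whose inputs are lifts of those of $\mathcal D$, such that:*

1. *$\mathcal D'$ has the same feature mean as $\mathcal D$, and the same $S(\theta^w)$ for every $w$;*
2. *every $K$-local decoder has cost at least $V-\delta$ on $\mathcal D'$.*

*Proof.* By (1),
$$V=\inf_w\ \max_{(\nu^x)\in\prod_xL(x)}\mathbb E\Big[\frac{H(\nu^x)+\langle w,\phi(\nu^x)-\phi(y)\rangle}T\Big].$$
The objective is affine in $w$, and it is concave and continuous in $(\nu^x)$ on a compact convex set. By the minimax theorem we may exchange the two operations. Since $V\ge0$, the maximizing family must make the coefficient of $w$ vanish. So there are $\nu^x\in L(x)$ with
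$$\mathbb E[\phi(\nu^x)/T]=\mathbb E[\phi(y)/T],\qquad\mathbb E[H(\nu^x)/T]=V .$$

The vertices of $L(x)$ are rational. Write $\nu^x$ as the mean of a random vertex, and let $\tilde\nu$ be the average of $n$ independent copies of that vertex. Then $\mathbb E[\tilde\nu\mid x]=\nu^x$, and $\mathbb E[H(\tilde\nu)/T]\ge V-\delta/2$ for large $n$. Fix such an $n$. Let $M_0$ be a common denominator of all possible $\tilde\nu$, and let $M$ be a large multiple of $M_0$.

To sample from $\mathcal D'$, first draw $x$ and $\tilde\nu$. Label the $M$ copies of each position $t$ uniformly at random with exact frequencies $\tilde\nu_t$. Do the same for the copies of each factor $\alpha$ with $\tilde\nu_\alpha$. For each $t\in\alpha$, choose a uniform perfect matching between copies of $\alpha$ and copies of $t$ whose labels agree. Such matchings exist because $\tilde\nu\in L(x)$. Output the lift $x'$ and the labels $y'$ of its positions.

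*Proof of 1.* By construction $\phi(y')=M\phi(\tilde\nu)$, so the feature mean is preserved. Also $\Phi_{\theta^w}(x')=M\,\Phi_{\theta^w}(x)$. One inequality follows by copying a point of $L(x)$. The other follows by averaging a point of $L(x')$ over copies and using concavity of $H$. These two facts show that $S(\theta^w)$ is preserved.

*Proof of 2.* Condition on $x$ and $\tilde\nu$, and fix a copy $o$ of position $t$. Its label has law $\tilde\nu_t$. Given all the labels, reveal the view of $o$ one matching edge at a time, in breadth-first order. The number of steps is bounded independently of $M$. Each endpoint is uniform among at least $M/M_0-O(1)$ candidates, of which $O(1)$ have been seen. So the event $E$ that the view is a tree has probability $1-O(1/M)$.

The law of $(x',y')$ is invariant under renaming the copies of each position and factor. Renamings that fix $o$ preserve its label. They also act transitively on its possible tree views, since each is the same unrolling of $x$ around $t$ with distinct names. Hence, given $E$, the view is independent of $y'_o$. The expected cost at $o$ is therefore at least
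$$\min_{c\in C_t}\sum_zc(z)\Pr(E,\ y'_o=z)\ge H_t(\tilde\nu_t)-O(1/M).$$
Average over $o$, $x$ and $\tilde\nu$, and take $M$ large. ∎

This lets us compare DAgger with all local decoders, with no mention of a global model.

**Corollary 5.1.** *Fix a set of inputs closed under lifts and a set of feature means. Let $\mathcal F$ consist of all finitely supported distributions with inputs in the first set and feature mean in the second. Suppose that for some $K_0$, every distribution in $\mathcal F$ has a $K_0$-local decoder of cost at most $\epsilon$. Then on every distribution in $\mathcal F$, both learners of Theorem 3.2 satisfy $\limsup_{K,N\to\infty}\bar J\le\epsilon$.*

*Proof.* Let $\mathcal D\in\mathcal F$. The distribution $\mathcal D'$ given by Theorem 5.2 for $K_0$ and $\delta$ is also in $\mathcal F$. So $V\le\epsilon+\delta$ for every $\delta>0$. Theorem 3.2 gives $\limsup\bar J\le S(\theta^w)$ for every $w$, and hence $\limsup\bar J\le V$. ∎

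For example, let one feature indicate that a factor's constraint is violated, and require its mean to be zero. Then $\mathcal F$ consists of distributions over instances of a constraint satisfaction problem and their solutions. If any bounded-round message passing algorithm recovers the solutions within error $\epsilon$ throughout the family, then DAgger learns to do so from examples.

## 6 FUTURE WORK

We have shown that no-regret training of a local multi-pass predictor competes with global models, at the best rate available to any decoder with the same number of parallel passes. Several questions remain.

For Hamming loss we compare with the surrogate loss that global methods minimize, and not with their actual error. Our $1/K$ rate uses linearized regret, and we do not know whether refitting on the aggregated data also attains it. Our lower bounds do not cover sequential sweeps or beam search, which can carry information across a whole chain in one pass. Finally, the argument needs every variable of the global model to be labeled in training. It would be useful to know which models with hidden variables can be matched by local imitation.
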